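\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{range}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{Linear convergence to local optima in Maximum Likelihood\\ low rank Factor Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum likelihood factor analysis fits a covariance matrix by a low rank positive semidefinite matrix plus a diagonal one, which is a nonconvex problem. Khamaru and Mazumder proposed a difference of convex algorithm for it. They proved a sublinear bound on its step lengths and stationarity of its limit points. We prove that, for all data matrices outside an algebraic hypersurface, the same algorithm converges linearly from every starting point. This holds for every sample size $n$, dimension $p$, number of factors $r$ and lower bound $\epsilon>0$ on the unique variances. With any amount of damping, the limit is a local minimizer for almost every starting point. We also bound the total cost when $r\le\min\{n/2,p/8\}$ and $\epsilon$ is small or zero. For noisy data, a randomized initialization lets the algorithm come within $\delta$ of a strict local minimizer at cost $2^rN^{O(1)}+N^{O(1)}\log(1/\delta)$, with high probability. Here $N$ measures the problem size and the inverse noise level. Neither result assumes an eigengap or a correctly specified model.
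\end{abstract}

\section{Introduction}

Factor Analysis (FA) explains the correlations among $p$ observed variables by $r$ latent factors, where $1\le r<p$. The covariance matrix is modelled as $\Sigma=\Psi+LL^\top$. The matrix $L\in\R^{p\times r}$ holds the loadings, and $\Psi=\diag(\psi)$ holds the unique variances. Let $X$ be the $n\times p$ data matrix divided by $\sqrt n$, so that $S=X^\top X$ is the sample covariance matrix.\footnote{We take the mean to be zero. If it is estimated, an orthogonal transformation of the centered rows gives the same problem with $n-1$ rows.} The Maximum Likelihood (ML) problem is
\begin{equation}\label{P}
\begin{aligned}
\text{minimize}\quad&\cL(\Sigma):=\log\det\Sigma+\tr(\Sigma^{-1}S)\\
\text{s.t.}\quad&\Sigma=\Psi+LL^\top\succ0,\qquad \Psi\succeq\epsilon I .
\end{aligned}
\end{equation}
The classical problem has $\epsilon=0$. Its solutions with some $\psi_i=0$ are called Heywood cases.

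Khamaru and Mazumder~\cite{KM} eliminate $L$ and show that the resulting objective $f$ is a difference of convex (DC) functions of $\phi=(1/\psi_i)_{i\le p}$. For $\epsilon>0$ they prove that their DC iterates satisfy
\begin{equation}\label{old}
\min_{j\le k}\|\phi^{(j+1)}-\phi^{(j)}\|^2=O\big(1/(\epsilon^2k)\big),
\end{equation}
and that every limit point is first order stationary \cite[Propositions 7--9]{KM}. These guarantees do not bound the distance to a solution, and they allow the limit to be a saddle point. This paper addresses both issues.

\paragraph{Related work:}
Iterative methods for Problem~\eqref{P} go back to Lawley~\cite{Law}, J\"oreskog~\cite{Jor} and Rubin and Thayer~\cite{RT}; see~\cite{ZYJ} for further monotone schemes. Fukasaku et al.~\cite{FHKT} compute all solutions of the likelihood equations on small instances, and observe that the solution set can have positive dimension.

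Later work on general DC problems derives rates from a Kurdyka--\L ojasiewicz inequality~\cite{KW,Niu}. The rate is linear if the exponent is $1/2$, or if a Polyak--\L ojasiewicz inequality is assumed~\cite{AKZ}. Without such an assumption, sublinear bounds are tight~\cite{AKZ,GT}. To our knowledge, these conditions have not been established for Problem~\eqref{P}. Semialgebraic problems are known to be well behaved after a generic linear tilt~\cite{DIL}. In FA, however, the data interact with the parameters only through $\Sigma^{-1}$. The map $(\Psi,LL^\top)\mapsto\Sigma$ has singular points, so a change of the data need not tilt every direction. Overcoming this is the main task in both of our results.

Our cost bound is a smoothed analysis in the sense of Spielman and Teng~\cite{ST}. Cortild and Cartis~\cite{CC} give such an analysis for convex and gradient dominated objectives. We borrow several standard ideas: error bounds for linear convergence~\cite{LT}, stable manifolds for saddle avoidance~\cite{LSJR}, continuation along a random path of instances~\cite{BP}, isolation lemmas~\cite{BV}, and enumeration of faces in trust region problems~\cite{BM}.

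\paragraph{Contributions:}
\begin{enumerate}
\item For generic $X$, we show that every fixed point of the DC algorithm either fits $S$ exactly or is nondegenerate. There is no restriction on $n$, $p$, $r$ or $\epsilon>0$, and $S$ may be rank deficient.
\item For such $X$, we replace \eqref{old} by linear convergence of the whole sequence from every starting point. A damped version converges to a local minimizer from almost every starting point (Theorem~\ref{T1}).
\item For noisy data, $r\le\min\{n/2,p/8\}$ and small $\epsilon\ge0$, we give an initialization that costs $2^r$ times a polynomial. With high probability, the undamped algorithm then converges to a strict local minimizer with ratio $1-1/\mathrm{poly}$. The bounds do not depend on $\epsilon$ and cover Heywood cases (Theorem~\ref{T2}).
\end{enumerate}
The results concern local optimality. The exponents in Theorem~\ref{T2} are large and have not been optimized, and we report no experiments.

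\paragraph{Notation:}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for a coordinate vector and $[p]=\{1,\dots,p\}$. Inequalities between vectors are entrywise. The smallest singular value of an $a\times b$ matrix means the $\min\{a,b\}$-th. A property holds for \emph{generic} $X$ if it holds off the zero set of a nonzero polynomial, and hence almost surely whenever $X$ has a density.

\section{Methodology}

\subsection{Reformulations}

Put $\Theta=LL^\top$. For $\Sigma=\Psi+\Theta\succ0$ let $K=\Sigma^{-1}$ and $E=K-KSK$. The gradients of $\cL$ in $\Sigma$ and in $X$ are $E$ and $2XK$. If $E\Theta=0$, direct multiplication gives
\begin{equation}\label{id}
E\Psi=I-KS,\qquad \Psi E\Psi=\Sigma-S,\qquad \Theta=SK\Theta,
\end{equation}
and therefore
\begin{equation}\label{ker}
\Theta z=0\quad\text{and}\quad E\Psi z=z\qquad\text{for }z\in\ker X.
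\end{equation}
Let $f(\psi)=f(\psi;X)$ be the infimum of $\cL(\Psi+LL^\top)$ over $L$, with $\cL=+\infty$ at singular matrices. A local minimizer of $f$ on $\{\psi\ge\epsilon\}$, together with an optimal $L$, is a local minimizer of Problem~\eqref{P}.

We first rewrite the formula of \cite{KM} for the optimal $\Theta$ so that it permits zeros in $\psi$. For nonsingular $S$ a similar device appears in~\cite{JR}.

\begin{prop}\label{profile}
Let $\psi\ge0$ have at most $r$ zero entries, and suppose $T:=S+\Psi\succ0$. Take an eigendecomposition
\[
T^{-1/2}(S-\Psi)T^{-1/2}=\textstyle\sum_jc_ju_ju_j^\top,\qquad 1\ge c_1\ge\dots\ge c_p\ge-1 .
\]
Call $j$ \emph{selected} if $j\le r$ and $c_j>0$. Put $w_j=T^{-1/2}u_j$. Put $m_j=(1+c_j)/2$ for selected $j$, and $m_j=(1-c_j)/2$ otherwise. Then $f(\psi)$ is attained at
\begin{equation}\label{form}
\Theta=\sum_{j\text{ selected}}c_jTw_jw_j^\top T,\qquad K=\sum_j\frac{w_jw_j^\top}{m_j},\qquad E=-\sum_{j\text{ not selected}}\frac{c_j}{m_j^2}w_jw_j^\top ,
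\end{equation}
and $E\Theta=0$.
\end{prop}
\begin{proof}
In the basis $(w_j)$, the quadratic forms $S$, $\Psi$ and $\Psi+\Theta$ are diagonal, with entries $(1+c_j)/2$, $(1-c_j)/2$ and $m_j$. At most $r$ of the $c_j$ equal $1$, so all $m_j>0$. This gives the formulas for $K$ and $E$, and $E\Theta=0$.

If $\psi>0$, then $\Psi^{-1/2}S\Psi^{-1/2}$ has eigenvalues $\lambda_j=(1+c_j)/(1-c_j)$ and unit eigenvectors $v_j\propto\Psi^{1/2}w_j$. Hence $\Theta=\sum_{j\le r}(\lambda_j-1)_+\Psi^{1/2}v_jv_j^\top\Psi^{1/2}$. This is the minimizer for fixed $\Psi$ found in the proof of \cite[Proposition 2]{KM}. For general $\psi$, apply this at $\psi+\tau\mathbf 1$ and let $\tau\downarrow0$. The value of $\cL$ at \eqref{form} is continuous in $\psi$, so optimality passes to the limit.
\end{proof}

Suppose that $c_1,\dots,c_r$ are nonzero, and that $c_r>c_{r+1}$ if $c_r>0$. Then \eqref{form} is analytic near $(\psi,X)$. Since $E\Theta=0$, we have $\partial f/\partial\psi_i=E_{ii}$ and $\nabla_Xf=2XK$ there.

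\subsection{Algorithm for Problem~\eqref{P}}

With $\Theta$ as in \eqref{form}, put
\begin{equation}\label{upd}
a_i=S_{ii}-\Theta_{ii}=\psi_i-\psi_i^2E_{ii},\qquad \hat\psi_i=\max\{\epsilon,a_i\}.
\end{equation}
By \cite[Corollary 3 and Section 2.2.1]{KM}, the function $g(\phi)=f+\sum_i\log\phi_i$ is concave on $\phi>0$, and $a$ is a supergradient for any choice of eigenvectors. Thus, for $\psi,\psi'>0$,
\begin{equation}\label{maj}
f(\psi')-f(\psi)\le\sum_i\Big[\log\frac{\psi_i'}{\psi_i}+a_i\Big(\frac1{\psi_i'}-\frac1{\psi_i}\Big)\Big].
\end{equation}
The right side is minimized over $\psi'\ge\epsilon$ at $\hat\psi$. Denote its minimum by $-\Delta(\psi)$.

\medskip\noindent\underline{\textbf{Algorithm 1}: DC iteration with parameter $\alpha\in(0,1]$.}

\noindent Start at any $\psi^{(1)}\ge\epsilon$, and set $1/\psi_i^{(k+1)}=(1-\alpha)/\psi_i^{(k)}+\alpha/\hat\psi_i^{(k)}$ for $i\in[p]$.

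\medskip\noindent For $\alpha=1$ this is the algorithm of~\cite{KM}. It then reads $\psi^{(k+1)}=\hat\psi^{(k)}$, which also makes sense when $\epsilon=0$.

In the rest of this section $\epsilon>0$. The right side of \eqref{maj} is $\epsilon^2$-strongly convex in $\phi'$ on the feasible set, so
\begin{equation}\label{dec}
f(\psi^{(k)})-f(\psi^{(k+1)})\ge\alpha\Delta(\psi^{(k)}),\qquad \Delta(\psi)\ge\tfrac{\epsilon^2}2\|\hat\phi-\phi\|^2 .
\end{equation}
We call $\psi$ a \emph{fixed point} if $\hat\psi=\psi$ for some choice of eigenvectors. With $A=\{i:\psi_i=\epsilon\}$ and $F=[p]\setminus A$, this means that $E_{ii}=0$ on $F$ and $E_{ii}\ge0$ on $A$. A fixed point is an \emph{exact fit} if $E=0$. Then $\Sigma=S$, so it is a global minimizer. A fixed point is \emph{nondegenerate} if \eqref{form} is analytic near it, $E_{ii}>0$ on $A$, and $\nabla^2_{FF}f$ is nonsingular.

\subsection{Stationary points for generic data}

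For $A\subset[p]$ and $0\le\ell\le r$, consider the manifold
\[
\cM_{A,\ell}=\{\theta=(\psi,\Theta):\ \psi>0,\ \psi_i=\epsilon\text{ for }i\in A,\ \Theta\succeq0,\ \operatorname{rank}\Theta=\ell\}.
\]
Its tangent vectors are the pairs $(D,B\Theta+\Theta B^\top)$, where $D$ is diagonal and vanishes on $A$, and $B$ is arbitrary. So $\theta$ is a \emph{critical point} of $\cL$ on $\cM_{A,\ell}$ exactly when
\begin{equation}\label{crit}
E\Theta=0,\qquad E_{ii}=0\quad(i\notin A).
\end{equation}
These conditions are semialgebraic in $(\theta,X)$, and there are finitely many pairs $(A,\ell)$.

We use a standard consequence of definable choice and smooth cell decomposition \cite[Chapters 6--7]{vdD}. Given a semialgebraic set of pairs $(\theta,X)$, either generic $X$ occurs in no pair, or the set contains the graph of a $C^2$ map $X\mapsto\theta(X)$ over an open box. We call such a map a \emph{section}. The box can be shrunk to avoid any hypersurface already excluded. In particular, we assume that any $\min\{n,p\}$ columns of $X$ are independent.

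The first step shows that a critical point cannot fit one row of $S$ exactly unless it fits all of $S$.

\begin{prop}\label{col}
For generic $X$, at every critical point either $E=0$ or no column of $E$ is zero.
\end{prop}
\begin{proof}
Let $n<p$. For each $i$ there is $z\in\ker X$ with $z_i\ne0$. By \eqref{ker}, $z_i=(Ee_i)^\top\Psi z$, so $Ee_i\ne0$.

Let $n\ge p$, and suppose that there is a section with $E\ne0$ and, say, $Ee_p=0$. Write $X=[\tilde X,x]$, and let a tilde on a $p\times p$ matrix denote its leading block of order $p-1$. Shrink the box so that $\tilde\Theta$ has constant rank. From $E\Theta=0$ and \eqref{id} we get
\[
\tilde E\tilde\Theta=0,\qquad \tilde\Sigma-\tilde S=\tilde\Psi\tilde E\tilde\Psi=\tilde\Sigma\tilde E\tilde\Sigma .
\]
So $(\tilde\Psi,\tilde\Theta)$ is a critical point of the problem with data $\tilde X$, and its gradient matrix is $\tilde E$.

By criticality, the function $V(X)=\log\det\tilde\Sigma+\tr(\tilde\Sigma^{-1}\tilde S)$ has gradient $0$ in $x$ and gradient $2\tilde X\tilde\Sigma^{-1}$ in $\tilde X$. Hence $V$ does not depend on $x$, and neither does $\tilde X\tilde\Sigma^{-1}$. Since $\tilde X$ is injective, $\tilde\Sigma$ and $\tilde E$ do not depend on $x$.

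By \eqref{id} we also have $(\Sigma-S)e_p=0$. So the first $p-1$ entries of $\Theta e_p$ form the vector $\tilde X^\top x$, and $E\Theta=0$ gives $\tilde E\tilde X^\top x=0$. This holds for an open set of $x$. Therefore $\tilde E\tilde X^\top=0$ and $E=0$, a contradiction.
\end{proof}

\begin{prop}\label{morse}
For generic $X$, the Hessian of $\cL$ on $\cM_{A,\ell}$ is nonsingular at every critical point with $E\ne0$.
\end{prop}
\begin{proof}
Suppose there is a section of critical points with $E\ne0$ and singular Hessian. At one of its points, take a nonzero kernel vector $v=(D,\dot\Theta)$. Let a dot denote the derivative along $v$ with $X$ fixed. The derivative of $E\Theta$ along $v$ is zero, because $v$ is in the kernel.

Differentiate the criticality condition along the section in any direction $U\in\R^{n\times p}$, and pair the result with $v$. The Hessian term vanishes, which leaves $2\langle X\dot K,U\rangle=0$. So $X\dot K=0$, and hence $\dot E=\dot K$. Differentiating the identity $E\Psi+E\Theta=I-KS$ along $v$ now gives
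\begin{equation}\label{key}
\dot K\Psi+ED=0 .
\end{equation}

If $n\ge p$, then $\dot K=0$. So $ED=0$, and $D=0$ by Proposition~\ref{col}.

If $n<p$, the transpose of \eqref{key} gives $X\Psi^{-1}DE=0$. By \eqref{ker}, $\ker X\subset\ran E$, so $\Psi^{-1}D$ maps $\ker X$ into itself. Any $n+1$ coordinates support exactly one line of $\ker X$, and a vector spanning that line has all $n+1$ entries nonzero. The diagonal matrix $\Psi^{-1}D$ preserves each of these lines, so $\Psi^{-1}D=cI$ for a scalar $c$. If $c\ne0$, then $A=\emptyset$ and $XE=0$. The latter makes $SK$ idempotent of rank $n$. Then \eqref{crit} and \eqref{id} give $0=\tr(E\Psi)=p-n$, which is false. So again $D=0$.

In both cases \eqref{key} yields $\dot K=0$. Hence $\dot\Theta=0$ and $v=0$, a contradiction.
\end{proof}

Say that a critical point has a \emph{tie} if, for some $\lambda$, the kernel of $S-\lambda\Psi$ contains nonzero vectors $w,w'$ with $\Psi w\in\ran\Theta$ and $\Theta w'=0$. In Proposition~\ref{profile}, the equality $c_r=c_{r+1}>0$ gives a tie, with $w=w_r$ and $w'=w_{r+1}$.

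\begin{prop}\label{tie}
For generic $X$, a critical point on $\cM_{A,\ell}$ with $E\ne0$ has no tie, and has $\psi_i\ne\epsilon$ for all $i\notin A$.
\end{prop}
\begin{proof}
Suppose that one of these defects holds along a section. By Proposition~\ref{morse} and the implicit function theorem, every critical pair $(\theta',X')$ near a given pair of the section lies on the section. It is therefore enough to find arbitrarily close critical pairs without the defect.

If $\psi_i=\epsilon$ with $i\notin A$, take $B=I+te_ie_i^\top$. The triple $(B\Psi B,B\Theta B,XB)$ satisfies \eqref{crit} and has a different $\psi_i$.

For a tie, keep $\Psi$, and replace $\Theta$ by $(1+t)\Theta$ and $S$ by $S+t\Theta$. By \eqref{id}, $\Theta=X^\top BX$ with $B=XK\Theta KX^\top$. So the new $S$ comes from the data $(I+tB)^{1/2}X$. The difference $\Sigma-S=\Psi E\Psi$ is unchanged, and it equals $\Sigma E\Sigma$ for the new $\Sigma$ too. Hence $E$ is unchanged and \eqref{crit} persists.

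Suppose the new pair has a tie. The vector $w'$ forces $\lambda$ to be an eigenvalue of the original $\Psi^{-1}S$. The vector $w$ satisfies $E\Psi w=0$ and $\Theta w\ne0$. It therefore forces $\lambda=1+(1+t)\lambda'$, where $\lambda'$ is a nonzero eigenvalue of the original $\Psi^{-1}\Theta$. Both conditions can hold for only finitely many $t$.
\end{proof}

\subsection{Computational guarantees for Algorithm 1}

We can now prove the main result.

\begin{thm}\label{T1}
Fix $n\ge1$, $1\le r<p$ and $\epsilon>0$. For generic $X\in\R^{n\times p}$ the following hold.
\begin{enumerate}
\item[(a)] The fixed points other than exact fits are nondegenerate, and there are finitely many of them.
\item[(b)] For each $\alpha\in(0,1]$ there is $q<1$ such that every run of Algorithm~1, from any starting point, converges to a fixed point $\psi^*$ with
\[
\|\psi^{(k)}-\psi^*\|=O(q^k),\qquad f(\psi^{(k)})-f(\psi^*)=O(q^{2k}).
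\]
\item[(c)] For each $\alpha\in(0,1)$ and almost every starting point, $\psi^*$ is a strict local minimizer of $f$ on $\{\psi\ge\epsilon\}$ or an exact fit.
\end{enumerate}
\end{thm}
\begin{proof}
Part (a): A fixed point with $E\neq0$ is critical on $\cM_{A,\ell}$, where $A=\{i:\psi_i=\epsilon\}$ and $\ell=\operatorname{rank}\Theta$. If $E_{ii}=0$ for some $i\in A$, it is also critical on $\cM_{A\setminus\{i\},\ell}$, contrary to Proposition~\ref{tie}. So $E_{ii}>0$ on $A$.

If $\ell=r$, then $c_r>\max\{0,c_{r+1}\}$ by Proposition~\ref{tie}. If $\ell<r$, then $E\succeq0$ by \eqref{form}. Proposition~\ref{col} then gives $E_{ii}>0$ for all $i$, so $\Psi=\epsilon I$. Generically $\epsilon$ is not an eigenvalue of $S$, so no $c_j$ vanishes. In both cases \eqref{form} is analytic nearby.

A kernel vector of $\nabla^2_{FF}f$, together with the derivative of $\Theta$ along it, satisfies the linearization of \eqref{crit}. It is therefore zero by Proposition~\ref{morse}. So these fixed points are nondegenerate. They form a semialgebraic set of isolated points, which is finite.

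Part (b): We first show that each fixed point $\psi^*$ has a neighborhood in which, for feasible $\psi$ and some constant $C$,
\begin{equation}\label{EB}
f(\psi)-f(\psi^*)\le C\Delta(\psi).
\end{equation}
Let $A$ and $F$ be the index sets of $\psi^*$.

Suppose $\psi^*$ is nondegenerate. Near it, $\psi-\hat\psi$ has entries $\psi_i-\epsilon$ on $A$ and $\psi_i^2\,\partial_if$ on $F$. This map has a nonsingular Jacobian at $\psi^*$. By \eqref{dec}, $\|\psi-\psi^*\|^2=O(\Delta(\psi))$. For $i\in A$, the $i$th term of $\Delta(\psi)$ is $\int_\epsilon^{\psi_i}(u-a_i)u^{-2}du$, and $\epsilon-a_i$ is bounded below by a positive constant. So $\psi_i-\epsilon=O(\Delta(\psi))$ as well. Taylor's formula for $f$ at $\psi^*$ gives \eqref{EB}.

Suppose $\psi^*$ is an exact fit, $S=\Psi^*+\Theta^*$. Then $n\ge p$, and $X\mapsto S$ is a submersion. By Sard's theorem, for generic $X$ the matrix $S$ is a regular value of $(\psi,\Theta)\mapsto\Psi+\Theta$ on every $\cM_{A,\ell}$. Equivalently, the linear map $E'\mapsto(E'\Theta^*,(E'_{ii})_{i\in F})$ is injective on symmetric matrices. As $\psi\to\psi^*$ we have $\Sigma\to S$, because $S$ is the unique minimizer of $\cL$. So $\Theta\to\Theta^*$, and $E\Theta^*=E(\Theta^*-\Theta)=o(\|E\|)$. Injectivity and \eqref{upd} give
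\[
\|E\|=O\big(\max_{i\in F}|E_{ii}|\big)=O(\|\hat\psi-\psi\|).
\]
Since $f(\psi)-f(\psi^*)=O(\|\Sigma-S\|^2)=O(\|E\|^2)$, we again obtain \eqref{EB}.

The iterates stay in a compact box, because $a_i\le S_{ii}$. By \eqref{dec}, $f_k:=f(\psi^{(k)})$ decreases to a limit $f_\infty$, and $\hat\psi^{(k)}-\psi^{(k)}\to0$. Passing to convergent eigenvectors shows that all limit points are fixed points, and that the set of fixed points is compact. By (a), $f$ takes finitely many values on this set. A finite cover therefore gives one constant $C>1$, independent of the run, such that for all large $k$
\[
f_k-f_\infty\le C\Delta(\psi^{(k)})\le(C/\alpha)(f_k-f_{k+1}).
\]
So $f_k-f_\infty=O(q^{2k})$ with $q^2=1-\alpha/C$. By \eqref{dec} the $k$th step has length $O(q^k)$. Summing the steps proves (b).

Part (c): View one iteration as a map of $\phi$. The concave function $g$ is differentiable almost everywhere, and the iteration is semialgebraic. So the map is single valued and $C^1$ off a closed null set. Its Jacobian there is $(1-\alpha)I+\alpha D_0(-\nabla^2g)$, with $D_0$ diagonal and nonnegative. A product of two positive semidefinite matrices has nonnegative eigenvalues, so the Jacobian is nonsingular. Hence preimages of null sets are null.

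A nondegenerate fixed point with $\nabla^2_{FF}f\succ0$ is a strict local minimizer. At any other one, $\nabla^2_{FF}f$ has a negative eigenvalue. The iteration is a local diffeomorphism there. By \eqref{upd}, the spectrum of its Jacobian contains that of $I-\alpha\Psi_{FF}^2\nabla_{FF}^2f$, so it contains a number larger than $1$. By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, the points whose forward orbits stay in a small neighborhood lie in a submanifold of positive codimension. Every starting point attracted to this fixed point lies in an iterated preimage of that null set. There are finitely many such fixed points, which proves (c).
\end{proof}

Part (b) includes $\alpha=1$. We do not prove (c) for $\alpha=1$, because the undamped map can send an open set into a null set.

\section{Computational cost when $\epsilon\approx0$}

The constants in Theorem~\ref{T1} depend on $X$ and $\epsilon$. For a fixed starting point, the dependence on $\epsilon$ cannot be removed in a Heywood case.

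\begin{rem}
Let $S\succ0$ and fix $\psi^{(1)}>0$. Along the run, $\|E\|\le C$ and $S\succeq c\Psi$, with $C$ and $c\in(0,1]$ independent of $\epsilon$. In the basis $(w_j)$, each diagonal entry of $S-\Theta$ is one of $\Psi$ or one of $S$. So $a_i\ge c\psi_i$, and $1/\hat\psi_i-1/\psi_i\le\psi_iE_{ii}/a_i\le C/c$. Bringing a unique variance below $\delta$ therefore takes $\Omega(1/\delta)$ iterations.
\end{rem}

We remove this obstacle by a suitable initialization. Let $N\ge\max\{n,p\}$ be an integer. Call a random matrix $X$ \emph{$(N,\beta)$-diffuse} if
\begin{itemize}
\item $\Pr(\|X\|>1/2)\le\beta$, and
\item the laws of $X$ and $X+U$ are within $\beta$ in total variation, for every fixed $U$ with $\|U\|_F\le1/N$.
\end{itemize}
The first condition is a choice of units. Any law with a density satisfies the second for large $N$. If the data are an arbitrary signal plus independent Gaussian noise of variance $\sigma^2$ in each entry, then $N\ge\sqrt n/(\sigma\beta)$ suffices by Pinsker's inequality. This includes Gaussian samples with any nonsingular covariance matrix.

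We count operations on real numbers. Logarithms, Gaussian sampling, roots of univariate polynomials and eigendecompositions are charged polynomial cost.

\begin{thm}\label{T2}
There is an absolute constant $C$ with the following property. Let $r\le\min\{n/2,p/8\}$ and $0\le\epsilon\le N^{-C}$, and let $X$ be $(N,\beta)$-diffuse. Algorithm~2 below returns a feasible $\psi^{(1)}$ in at most $2^rN^C$ operations. With probability at least $1-2\beta-1/N$ there is a feasible $\psi^*$ such that:
\begin{enumerate}
\item[(a)] $f(\psi;X)\ge f(\psi^*;X)+N^{-C}\|\psi-\psi^*\|^2$ for all $\psi\ge\epsilon$ with $\|\psi-\psi^*\|\le N^{-C}$;
\item[(b)] Algorithm~1 with $\alpha=1$, started at $\psi^{(1)}$, satisfies for all $k\ge1$
\[
\max\big\{\|\psi^{(k)}-\psi^*\|,\ f(\psi^{(k)};X)-f(\psi^*;X)\big\}\le(1-N^{-C})^k .
\]
\end{enumerate}
\end{thm}

The point $\psi^*$ is a local minimizer for the observed $X$ itself, with the objective unaltered.

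From now on $r\le\min\{n/2,p/8\}$, so $N\ge8$. We write $a\lesssim b$ for $a\le N^{C'}b$ with an absolute constant $C'$, and $O^*(b)$ for a quantity of norm $\lesssim b$. An event is \emph{rare} if its probability is at most $N^{-3}$. The parameters
\[
\kappa,\quad h_1,\quad h_2,\quad \omega,\quad 1/M,\quad s
\]
are negative integer powers of $N$. They are fixed in this order, each sufficiently small, and a hidden exponent never depends on a parameter not yet fixed. We assume $\epsilon\le h_1$ and put $\rho=Ms$. For a data matrix $Z$, the symbols $S,K,E$ refer to $S=Z^\top Z$.

\subsection{Quantitative nondegeneracy}

Put $k_0=p$ if $n\ge p$, and $k_0=\lfloor3n/4\rfloor+1$ if $n<p$. In both cases $k_0>r$. Call $Z$ \emph{$\kappa$-regular}, or simply regular, if $\|Z\|\le1$ and each of the following has smallest singular value at least $\kappa$:
\begin{enumerate}
\item[(R1)] every submatrix of $k_0$ columns of $Z$;
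\item[(R2)] if $n<p$, every submatrix of $p-1$ columns of $Z$;
\item[(R3)] the block $S_{II'}$, where $I=[2r]$ and $I'=[4r]\setminus I$.
\end{enumerate}
Call $Z$ \emph{smoothed} if $Z=\bar Z+N^{-4}G$, where $G$ is a standard Gaussian matrix independent of $\bar Z$.

Call $\psi\in[\epsilon,2]^p$ \emph{settled} for $Z$ if $f(\psi;Z)\le p$ and no move to a point $\psi\pm he_i\in[\epsilon,2]^p$, with $h\in\{h_1,h_2\}$, lowers $f$ by $h^2$ or more. The next three propositions are proved in the Appendix.

\begin{prop}\label{reg}
(a) We can fix $\kappa$ so that a smoothed $Z$ violates (R1)--(R3), with $2\kappa$ in place of $\kappa$, only on a rare event.

(b) There is $\Lambda=N^{O(1)}$ such that, if $Z$ is regular, $\Sigma$ is feasible for \eqref{P} and $\cL(\Sigma)\le p$, then $\|K\|\le\Lambda$ and $\cL(\Sigma)\ge-p\log\Lambda$. Moreover, $W=\{i:\psi_i<1/\Lambda\}$ has at most $r$ elements.
\end{prop}

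\begin{prop}\label{gap}
We can fix $h_1$ so that, for all sufficiently small $h_2$, a settled point for a regular $Z$ satisfies $\psi\le3/2$, $|E_{ii}|\lesssim h_2$ for $i\notin W$, and
\begin{equation}\label{gapeq}
\min\{c_{r+1},\,c_r-c_{r+1}\}\ge h_1^2 .
\end{equation}
\end{prop}

Let $\Omega$ be the set of pairs $(\psi,Z)$ with $Z$ regular, $\psi\in[0,2]^p$, $f\le p$ and \eqref{gapeq}. On $\Omega$ we have $I/\Lambda\preceq\Sigma\preceq T\preceq3I$. Let $P$ be the orthogonal projector onto $\ker\Theta$. The functions $f,K,E,P$ are built from inverses, square roots and determinants of polynomially conditioned matrices, and from spectral projectors across gaps $\gtrsim1$. By Cauchy's integral formula, they extend analytically to an $N^{-O(1)}$-neighborhood of $\Omega$. Their derivatives of order at most three are $O^*(1)$ there.

The next result is the quantitative counterpart of Propositions~\ref{col} and~\ref{morse}. It says that a change of the data tilts $f$ in every direction.

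\begin{prop}\label{trans}
We can fix $h_2$ and $Q=N^{O(1)}$ so that, for smoothed $Z$, the following fails only on a rare event. If $Z$ is regular and $\psi$ is settled for $Z$, then $\|\nabla_\psi^2f\|\le Q$, and the derivative $\dot K$ of $K$ in any direction $d$ of $\psi$ satisfies $\|Z\dot K\|_F\ge\|d\|/Q$.
\end{prop}

\subsection{Initialization by continuation}

To \emph{settle} a list of points for $Z$, start from the best point among the list and $\mathbf 1$. Then make the moves described above for as long as one lowers $f$ by $h^2$ or more. For regular $Z$ we have $f(\mathbf 1;Z)\le\tr S\le p$. By Proposition~\ref{reg}(b), the procedure ends at a settled point after $O^*(1)$ moves.

\medskip\noindent\underline{\textbf{Algorithm 2}: Initialization for Algorithm 1.}
\begin{enumerate}
\item Draw $J$ uniformly from $[\bar J]$, where $\bar J=\omega^2/s^2$. Draw independent standard Gaussian matrices $\xi_1,\dots,\xi_J$. Put $Z_t=X-s(\xi_{t+1}+\dots+\xi_J)$, so that $Z_J=X$. Settle $\mathbf 1$ for $Z_0$ to obtain $\psi^{[0]}$.
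\item For $t=0,\dots,J-1$, compute $H=\nabla_\psi^2f$ and $b=\nabla_\psi f+s\,\partial_Z\nabla_\psi f[\xi_{t+1}]$ at $(\psi^{[t]},Z_t)$. With $y=\psi^{[t]}-\epsilon\mathbf 1$, use the enumeration below to obtain $d^{[t]}$ for the problem
\begin{equation}\label{QP}
\text{minimize}\quad b^\top d+\tfrac12d^\top Hd\qquad\text{s.t.}\quad\|d\|\le\rho,\quad y+d\ge0 .
\end{equation}
Settle the list $\psi^{[t]},\ \psi^{[t]}+d^{[t]}$ for $Z_{t+1}$ to obtain $\psi^{[t+1]}$.
\item Return $\psi^{[J-1]}+d^{[J-1]}$. If an operation is undefined, or the budget of $2^rN^C$ operations runs out, return $\mathbf 1$ instead.
\end{enumerate}

The derivatives in Step 2 follow from \eqref{form} by the usual perturbation formulas for eigendecompositions. To treat \eqref{QP}, enumerate the sets $A\subset\{i:y_i\le\rho\}$. For regular $Z_t$ these are subsets of $W$, so there are at most $2^r$. Put $F=[p]\setminus A$ and $d_A=-y_A$. The candidates are $d_F=0$ and
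\[
d_F=-(H_{FF}+\lambda I)^{-1}(b_F-H_{FA}y_A),\qquad\text{where $\lambda=0$ or $\|d\|=\rho$.}
\]
The condition $\|d\|=\rho$ is a polynomial equation in $\lambda$ of degree at most $2p$. Take the best feasible candidate.

If $b$ has a density, then almost surely $b_F-H_{FA}y_A$ is orthogonal to no eigenspace of $H_{FF}$. The Lagrange conditions on each face then show that every minimizer of \eqref{QP} is a candidate.

The following isolation result describes that minimizer.

\begin{prop}\label{iso}
In \eqref{QP}, let $y\ge0$, $\|H\|\le Q$ and $Q\ge1$. Let $b$ be Gaussian with covariance $\succeq(s/Q)^2I$. Let $d$ be a minimizer and $v$ the minimum value. Put $A=\{i:y_i+d_i=0\}$ and $F=[p]\setminus A$. Fix $\vartheta,\mu>0$ and $0<\nu\le\rho/4$. Outside an event of probability at most
\[
(Q/s)\,(4p^{3/2}\vartheta/\rho+4pQ\nu+2p^2\mu\rho),
\]
either $v\le-\vartheta$, or
\begin{equation}\label{good}
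\|d\|\le\rho/2,\qquad (y+d)_F>\nu,\qquad (b+Hd)_A>\nu,\qquad H_{FF}\succeq\mu I .
\end{equation}
\end{prop}
\begin{proof}
Fix $i$, and condition on all coordinates of $b$ except $x=b_i$. The conditional density of $x$ is at most $Q/s$. The function $v(x)$ is nonpositive, concave and $\rho$-Lipschitz, and $d_i(x)$ is a supergradient. We bound the measure of three sets of $x$.

\emph{Long steps.} Suppose that $x'<x$ both have $v>-\vartheta$ and $d_i>\rho/(2\sqrt p)$. Then $-\vartheta<v(x')\le-(x-x')\rho/(2\sqrt p)$. So such points lie in an interval of length $2\sqrt p\,\vartheta/\rho$. The same holds for $d_i<-\rho/(2\sqrt p)$. Summing over $i$ gives the first term. We may now assume $\|d\|\le\rho/2$, and hence $(b+Hd)_F=0$.

\emph{Small margins.} Suppose that $x$ and $x-u$, with $u>0$, both have $\|d\|\le\rho/2$, $y_i+d_i\le\nu$ and $(b+Hd)_i\le\nu$. Put $\bar v(x)=v(x)+xy_i$. Using $d(x)+2\nu e_i$ as a test point at $x-u$ gives
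\[
\bar v(x-u)\le\bar v(x)+2\nu^2(1+Q)-2\nu u .
\]
Using $d(x-u)$ as a test point at $x$ gives $\bar v(x)\le\bar v(x-u)+\nu u$. Hence $u\le4Q\nu$. This gives the second term, and leaves the two margin conditions in \eqref{good}.

\emph{Small curvature.} Suppose that the first three conditions of \eqref{good} hold, and that $H_{FF}$ has a unit eigenvector $w$ with eigenvalue below $\mu$. Extend $w$ by zeros. For some $i$ we have $|w_i|\ge p^{-1/2}$. The points $d\pm\nu w$ are feasible. Use them at $x\pm u$, with $u=\nu\mu\sqrt p$ and the favorable sign in each case. This gives
\[
2v(x)-v(x+u)-v(x-u)\ge2u\nu/\sqrt p-\mu\nu^2=u^2/(\mu p).
\]
The left side is nonnegative for all $x$, and its integral over $\R$ is at most $2\rho u^2$. So these $x$ have measure at most $2\rho\mu p$. Summing over $i$ gives the third term.
\end{proof}

\subsection{Computational guarantees for Algorithm 2}

\begin{proof}[Proof of Theorem~\ref{T2}]
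\emph{Step 1: a forward walk.} Consider the matrices
\[
Z_t=X+N^{-4}G+s(\xi_1+\dots+\xi_t),\qquad 0\le t\le\bar J,
\]
where $G$ is an independent standard Gaussian matrix. Run the recursion of Algorithm~2 along this whole path. Its first $J$ rounds are exactly Algorithm~2 on the input $Z_J$. Given $(G,J,\xi)$, that input is a fixed translate of $X$. By diffuseness, the failure probability on $X$ exceeds that on $Z_J$ by at most $\beta+\Pr(\|Z_J-X\|_F>1/N)$.

The event $\|Z_0-X\|_F>1/(2N)$ is rare. By Kolmogorov's inequality, we can fix $\omega$ so that $\max_t\|Z_t-Z_0\|_F>\kappa/4$ is rare as well. Outside these two events, $\|Z_J-X\|_F\le1/N$.

Let $\cA_t$ be the event that $\|Z_0\|\le3/4$, that $Z_0$ is $2\kappa$-regular, and that $\|Z_u-Z_0\|_F\le\kappa/4$ for all $u\le t$. On $\cA_t$, the matrices $Z_0,\dots,Z_t$ are regular. The first $t$ rounds are then well defined and cost $2^rN^{O(1)}$. The event $\cA=\cA_{\bar J}$ fails with probability at most $\beta+3N^{-3}$.

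\emph{Step 2: the total gain is bounded.} Let $f_t=f(\psi^{[t]};Z_t)$, and let $K_t$ be the corresponding matrix $K$. Changing the data from $Z_t$ to $Z_{t+1}$, with $\Sigma$ held fixed, changes $\cL$ by
\[
\eta_{t+1}=2s\langle Z_tK_t,\xi_{t+1}\rangle+s^2\tr(\xi_{t+1}K_t\xi_{t+1}^\top).
\]
So the gain $\Gamma_{t+1}=f_t+\eta_{t+1}-f_{t+1}$ is nonnegative. On $\cA$,
\[
\sum_{t<\bar J}\Gamma_{t+1}=f_0-f_{\bar J}+\sum_{t<\bar J}\mathbf 1_{\cA_t}\eta_{t+1}.
\]
By Proposition~\ref{reg}(b), $f_0-f_{\bar J}\lesssim1$ on $\cA$, and $\|K_t\|\le\Lambda$ on $\cA_t$. In the last sum, the linear terms form a martingale with variance $\lesssim\bar Js^2\le1$. The quadratic terms are nonnegative and have total mean $\lesssim\bar Js^2\le1$. Since $J$ is uniform and independent of the path,
\begin{equation}\label{budget}
\mathbb E[\mathbf 1_{\cA}\Gamma_J]\lesssim1/\bar J=s^2/\omega^2 .
\end{equation}

\emph{Step 3: the last subproblem is nondegenerate.} Put
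\[
\vartheta=\frac{Ms^2}{N^6Q},\qquad\nu=\frac{s}{N^6Q^2},\qquad\mu=\frac1{N^6QM}.
\]
By \eqref{budget} and Markov's inequality, we can fix $M$, independently of $s$, so that $\cA\cap\{\Gamma_J\ge\vartheta/2\}$ is rare. The event $\|\xi_J\|_F>N^3$ is rare too.

The matrix $Z_{J-1}$ is smoothed, so the conclusion of Proposition~\ref{trans} holds for it outside a rare event. Condition on $J$ and on the path up to time $J-1$, and assume this conclusion and $\cA_{J-1}$. For a fixed direction $d'$, the random part of $b^\top d'$ in the last round is $2s\langle Z_{J-1}\dot K,\xi_J\rangle$, where $\dot K$ is the derivative along $d'$. So $b$ is Gaussian with covariance $\succeq(s/Q)^2I$. Hence $d=d^{[J-1]}$ minimizes \eqref{QP} almost surely. With the values above, the exceptional event of Proposition~\ref{iso} is rare.

Exclude all these events, and assume $\cA$. Write $\psi=\psi^{[J-1]}$, and from now on $f=f(\cdot\,;Z_J)$. For $\|d'\|\le2\rho$, Taylor's formula gives
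\begin{equation}\label{tay}
\nabla f(\psi+d')=b+Hd'+O^*(s^2),\qquad\nabla^2f(\psi+d')=H+O^*(s).
\end{equation}
If $v\le-\vartheta$, then $\Gamma_J\ge f(\psi)-f(\psi+d)\ge\vartheta-O^*(s^3)\ge\vartheta/2$ for small $s$. This has been excluded, so \eqref{good} holds. We have used fewer than $N^2$ rare events. The total failure probability is therefore at most $2\beta+1/N$.

\emph{Step 4: local convergence.} The output $\psi^{(1)}=\psi+d$ lies on the face $\{\psi':\psi'_A=\epsilon\}$, and $\nabla_Ff(\psi^{(1)})=O^*(s^2)$. Take $s$ small. By \eqref{good} and \eqref{tay}, every $\psi'$ in the ball of radius $s^{3/2}$ about $\psi^{(1)}$ satisfies
\[
\nabla^2_{FF}f(\psi')\succeq\tfrac\mu2I,\qquad\nabla_Af(\psi')\ge\tfrac\nu2,\qquad\psi'_F\ge\epsilon+\tfrac\nu2 .
\]
By strong convexity, the face contains a point $\psi^*=\psi^{(1)}+O^*(s^2)$ with $\nabla_Ff(\psi^*)=0$. For a feasible $\psi'$ in the ball, first lower the coordinates in $A$ to $\epsilon$, and then use strong convexity on the face. This gives
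\[
f(\psi')\ge f(\psi^*)+\tfrac\nu2\sum_{i\in A}(\psi_i'-\epsilon)+\tfrac\mu4\|\psi'_F-\psi_F^*\|^2,
\]
which proves (a).

Suppose that $\psi^{(k)}$ is on the face and in the ball, and that $f(\psi^{(k)})\le f(\psi^{(1)})$. The last display gives $\psi^{(k)}-\psi^*=O^*(s^2)$, and so $\nabla_Ff(\psi^{(k)})=O^*(s^2)$, uniformly in $k$. The update \eqref{upd} keeps the coordinates in $A$ at $\epsilon$. It multiplies each coordinate in $F$ by $x_i=1-\psi^{(k)}_iE_{ii}=1+O^*(s^2)$. So $\psi^{(k+1)}$ is again on the face and in the ball.

Now apply \eqref{maj}, passing to the limit $\psi_A=\psi_A'\downarrow0$ if $\epsilon=0$. Together with strong convexity, it gives
\[
f(\psi^{(k)})-f(\psi^{(k+1)})\ge\sum_{i\in F}(x_i-1-\log x_i)\ge\frac{\nu^2}{12}\|\nabla_Ff(\psi^{(k)})\|^2\ge\frac{\nu^2\mu}{12}\big(f(\psi^{(k)})-f(\psi^*)\big).
\]
Here we used $x-1-\log x\ge(x-1)^2/3$ for $|x-1|\le1/2$. Induction on $k$ and the growth bound above prove (b).
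\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{reg}}

Part (a): Consider an $m\times k$ matrix with $m\ge k$. Its smallest singular value is at least $k^{-1/2}$ times the least distance from a column to the span of the others. For a smoothed matrix, each such distance is the norm of a Gaussian vector in $m-k+1$ dimensions. So the smallest singular value is at most $x$ with probability at most $k(xN^4\sqrt k)^{m-k+1}$.

This handles (R2), after transposing, and (R1) when $n\ge p$. For (R1) with $n<p$, there are at most $p^n$ submatrices and the exponent is at least $n/4$. A union bound therefore works with $x=N^{-O(1)}$. For (R3), write $Z_I=UB$, where $U$ has $2r$ orthonormal columns. Then $S_{II'}=B^\top(U^\top Z_{I'})$. Apply the bound first to $Z_I$, and then, given $Z_I$, to $U^\top Z_{I'}$.

Part (b): Let $t=\tr(KS)$, so that $S\preceq t\Sigma$. Any $r+1$ coordinates support a unit vector $z$ with $\Theta z=0$. By (R1), $z^\top\Psi z=z^\top\Sigma z\ge\kappa^2/t$. Hence $\psi_i\ge\kappa^2/t$ outside a set $V$ of at most $r$ indices.

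For any unit vector $z$, both $\|Zz\|^2$ and $\kappa^2\|z_{V^c}\|^2$ are at most $t\,z^\top\Sigma z$. Also $\kappa\|z_V\|\le\|Zz\|+\|z_{V^c}\|$. So
\[
1\le\|z_V\|+\|z_{V^c}\|\le3\kappa^{-2}(t\,z^\top\Sigma z)^{1/2}.
\]
This says $t\ge\kappa^4\|K\|/9$. Therefore $p\ge\cL(\Sigma)\ge-p\log\|K\|+\kappa^4\|K\|/9$, which gives the bounds on $\|K\|$ and $\cL$. If $|W|>r$, a unit vector of $\ker\Theta$ supported on $W$ would have $z^\top\Sigma z<1/\Lambda$, which is impossible. \qed

\subsection{Proof of Proposition~\ref{gap}}

Since $I/\Lambda\preceq\Sigma\preceq T\preceq3I$, we have $\|w_j\|\lesssim1$ and $m_j\gtrsim1$. Let $\Sigma'=\Psi+\Theta'$ be feasible with $\|\Sigma'^{-1}\|\lesssim1$, and let $E'$ be its gradient matrix. For a feasible move with $|h|\le h_1$,
\begin{equation}\label{move}
f(\psi+he_i)\le\cL(\Sigma')+hE'_{ii}+O^*(h^2).
\end{equation}
Take $\Sigma'=\Sigma$. As $\psi$ is settled, $E_{ii}\lesssim h_2$ when $\psi_i\ge\epsilon+h_2$, and $-E_{ii}\lesssim h_2$ when $\psi_i\le2-h_2$. If $\psi_i>3/2$, then $E_{ii}=(\Sigma-S)_{ii}/\psi_i^2\ge1/8$, which is impossible. So $\psi\le3/2$, $-E_{ii}\lesssim h_2$ for all $i$, and $|E_{ii}|\lesssim h_2$ for $i\notin W$.

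Next let $c_+=\max\{c_{r+1},0\}$. By \eqref{form}, $R=\Sigma-S+3c_+I$ satisfies $0\preceq R\preceq6I$. For $i\notin W$ we have $R_{ii}\lesssim c_++h_2$, so row and column $i$ of $R$ are $O^*(\sqrt{c_++h_2})$. Up to this error, $R_{II'}$ is supported on $(I\cap W)\times(I'\cap W)$, and so has rank at most $r/2$. Thus $S_{II'}=\Theta_{II'}-R_{II'}$ is within $O^*(\sqrt{c_++h_2})$ of a matrix of rank less than $2r$. For small $h_2$, (R3) gives $c_{r+1}\gtrsim1$, with an exponent independent of $h_1$ and $h_2$.

Finally, suppose $c_r-c_{r+1}<h_1^2$. Since $w_{r+1}^\top\Psi w_{r+1}=m_{r+1}\gtrsim1$, some index $i$ has $\psi_i\gtrsim1$ and $|(w_{r+1})_i|\gtrsim1$. Choose a rotation $O$ of the plane spanned by $u_r,u_{r+1}$ such that $w'=T^{-1/2}Ou_{r+1}$ has $w'_i=0$. Define $\Theta'$ by replacing $u_r$ with $Ou_r$ in \eqref{form}.

Conjugation by $O$ changes $T^{-1/2}ST^{-1/2}$ and $T^{-1/2}\Psi T^{-1/2}$ by at most $h_1^2$ in norm. Hence $\|\Sigma'^{-1}\|\lesssim1$, and
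\[
\cL(\Sigma')=f(\psi)+O^*(h_1^2),\qquad E'=E+\frac{c_{r+1}}{m_{r+1}^2}\big(w_{r+1}w_{r+1}^\top-w'w'^\top\big)+O^*(h_1^2).
\]
So $E'_{ii}\gtrsim1$, with an exponent independent of $h_1$. For small $h_1$, the move $-h_1e_i$ is feasible, and by \eqref{move} it lowers $f$ by at least $h_1^2$. This contradicts the assumption that $\psi$ is settled. \qed

\subsection{Proof of Proposition~\ref{trans}}

Settled points lie in $\Omega$, which gives the bound on the Hessian. Let $\|d\|=1$, $D=\diag(d)$ and $\zeta=\|Z\dot K\|_F$. We must show $\zeta\gtrsim1$. We have $\dot E=\dot K+O^*(\zeta)$, so differentiating $E\Psi=I-KS$ gives
\begin{equation}\label{key2}
\dot K\Psi+ED=O^*(\zeta).
\end{equation}

\paragraph{When $n<p$:}
This case is deterministic. Let $\cV=\ker Z$, and let $z\in\cV$. Apply the transpose of \eqref{key2} to $\Psi z$. By \eqref{ker}, $Dz=-\Psi\dot K\Psi z+O^*(\zeta\|z\|)$. By (R2), $\dot K\Psi z$ is within $O^*(\zeta\|z\|)$ of $\cV$. So
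\[
Dz=\Psi z'+O^*(\zeta\|z\|)\qquad\text{for some }z'\in\cV.
\]
On $\cV$ the forms $\Psi$ and $\Sigma$ agree. Hence $\cV$ has a polynomially conditioned basis $(z_k)$ with $z_k^\top\Psi z_l=\delta_{kl}$ and $z_k^\top Dz_l=\chi_k\delta_{kl}$. Taking $z=z_k$ above, and pairing with each $z_l$, gives $(D-\chi_k\Psi)z_k=O^*(\zeta)$.

By (R2), for each $i$ there is a vector in $\cV$ of norm $\lesssim1$ whose $i$th entry is $1$. So some index $k(i)$ has $|(z_{k(i)})_i|\gtrsim1$. Consequently
\begin{equation}\label{chi}
d_i=\chi_{k(i)}\psi_i+O^*(\zeta)\quad(i\in[p]),\qquad|\chi_l-\chi_{k(i)}|\,|(z_l)_i|\lesssim\zeta\quad(i\notin W).
\end{equation}

Suppose that the sorted numbers $\chi_k$ have a gap $\gamma>N^{C'}\zeta$, with $C'$ large. The gap splits the basis, giving $\cV=\cV_1\oplus\cV_2$. It also splits $[p]\setminus W$ into sets $I_1,I_2$, according to $k(i)$. By \eqref{chi}, unit vectors of $\cV_j$ are $O^*(\zeta/\gamma)$ outside $I_j\cup W$. We can choose such a unit vector with any $\dim\cV_j-1$ prescribed entries equal to zero. But by (R1), a unit vector of $\cV$ cannot be this small outside a set of $k_0$ coordinates. Hence
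\[
|I_j|+|W|-\dim\cV_j\ge k_0,\qquad j=1,2 .
\]
Adding these gives $n+|W|\ge2k_0>3n/2$, contrary to $|W|\le r\le n/2$. So all gaps are $O^*(\zeta)$, and $d=\chi_1\psi+O^*(\zeta)$.

Finally, $\tr(SK)=r+\sum_{j>r}\lambda_j$, where $\lambda_j=(1+c_j)/(1-c_j)$. Scaling $\psi$ by $1+t$ divides these $\lambda_j$ by $1+t$. So the derivative of $\tr(SK)$ in the direction $\psi$ is at most $-\lambda_{r+1}<-1$. Its derivative in the direction $d$ is $\tr(S\dot K)=O^*(\zeta)$. Hence $\chi_1=O^*(\zeta)$, and $1=\|d\|\lesssim\zeta$.

\paragraph{When $n\ge p$:}
By (R1), $\dot K=O^*(\zeta)$, so $ED=O^*(\zeta)$ by \eqref{key2}. It suffices to show that, outside a rare event, all columns of $E$ have norm $\gtrsim1$ at all settled points. We do this by showing that a small column imposes many more than $p$ conditions on $Z$.

\emph{A small ball bound.} Put $m_0=2p-5r-2\ge9p/8$. Let $\Xi(\psi,Z)$ be a vector of at most $2p$ entries of $E$ and $P$. Suppose that the $m_0$-th singular value of $\partial_Z\Xi$ is $\gtrsim1$ on a set $\Omega'\subset\Omega$. We claim that
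\begin{equation}\label{ball}
\Pr\big(\|G\|_F\le N^3,\text{ and some $\psi$ has }(\psi,Z)\in\Omega',\ \|\Xi\|\le\eta\big)\le N^{O(p)}\eta^{p/8}.
\end{equation}

Condition on $\bar Z$. Divide the $Z$-space into cubes of a sufficiently small side $\ell_0=N^{-O(1)}$. We may assume $\eta\le\ell_0$. Cover $[0,2]^p$ by at most $(3/\eta)^p$ cubes of side $\eta$. Consider a product of two cubes that contains a pair $(\psi_0,Z')$ as in \eqref{ball}.

Project $\partial_Z\Xi(\psi_0,Z')$ onto its leading $m_0$ left singular vectors, and choose $m_0$ columns of maximal volume. By Cramer's rule, every other column is a combination of these with coefficients in $[-1,1]$. So the chosen columns have smallest singular value $\gtrsim1$. Since $\ell_0$ is small, $\Xi(\psi_0,\cdot)$ expands distances by a factor $\gtrsim1$ on each slice of the $Z$-cube along these $m_0$ coordinates.

Every pair $(\psi,Z)$ in the product with $\|\Xi\|\le\eta$ has $\Xi(\psi_0,Z)=O^*(\eta)$. On each slice, such $Z$ therefore form a set of diameter $O^*(\eta)$. They occupy a fraction at most $N^{O(p)}\eta^{m_0}$ of the cube. The Gaussian density varies by a factor at most $2$ on this cube, because the cube meets $\{\|G\|_F\le N^3\}$. Summing over both families of cubes proves \eqref{ball}.

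\emph{Available variations.} Fix $(\psi,Z)\in\Omega$. Take $\Theta'\succeq0$ of rank $r$ near $\Theta$, and a symmetric $E'$ near $E$ with $E'\Theta'=0$. Put $S'=\Psi+\Theta'-\Psi E'\Psi$ and $T'=S'+\Psi$. The invertible matrix $T'$ maps $\ker\Theta'$ into $\Psi\ker\Theta'$, and hence onto it. So $\Theta'T'^{-1}\Psi E'=0$.

It follows that the nonzero eigenpairs of $T'^{-1/2}\Theta'T'^{-1/2}$ are eigenpairs of $T'^{-1/2}(S'-\Psi)T'^{-1/2}$. By \eqref{gapeq} and continuity, they are the top $r$. Thus \eqref{form} returns $\Theta'$ and $E'$ at $(\psi,S')$. Any variation $\delta S$ is produced by $\delta Z=\frac12ZS^{-1}\delta S$. So the following variations are produced by some $\delta Z=O^*(\|B\|)$:
\begin{enumerate}
\item[(V1)] $\delta P=0$ and $\delta E=PBP$, for any symmetric $B$;
\item[(V2)] $\delta P=BP-PB$ and $\delta E=BE-EB$, for any antisymmetric $B$.
\end{enumerate}

Fix $i\in[p]$ and a set $F$ of $p-r$ indices. Let $P'\preceq P$ be an orthogonal projector whose complement $\Pi=I-P'$ has rank at most $r+1$. The set $F'=\{j\in F:\Pi_{jj}\le1/3\}$ has at least $p-4r-2$ elements. The entrywise product
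\[
P'\circ P'=I-2\diag(\Pi_{11},\dots,\Pi_{pp})+\Pi\circ\Pi
\]
has its $F'\times F'$ block $\succeq I/3$. So the variations $\delta E=P'BP'$, with $B$ diagonal, produce any prescribed $(\delta E_{jj})_{j\in F'}$ with a polynomially bounded $\delta Z$. In each of the two cases below, we control $p-r$ further coordinates that these variations leave unchanged. This gives a block triangular right inverse of norm $\lesssim1$ on a space of dimension at least $m_0$, as \eqref{ball} requires.

\emph{First, $Pe_i$ is not small.} Let $\Xi=((E_{jj})_{j\in F},Pe_i)$ and $\Omega'=\Omega\cap\{\|Pe_i\|\le1/2\}$. Take $P'=P$. Put $w=e_i-Pe_i$. For $y\in\ran P$, (V2) with $B=wy^\top-yw^\top$ gives $P\,\delta P\,e_i=\|w\|^2y$, and $\|w\|^2\ge3/4$. So \eqref{ball} applies. Take a union bound over the at most $p2^p$ pairs $(i,F)$. We obtain $\tau=N^{-O(1)}$ such that, on $\{\|G\|_F\le N^3\}$ and except with probability $N^{-4}$,
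\[
(\psi,Z)\in\Omega\ \text{ and }\ \|(E_{jj})_{j\in F}\|\le\tau\quad\Longrightarrow\quad\|Pe_i\|\ge\tau\ \text{ for all }i .
\]

\emph{Second, $Ee_i$ is not small.} Let $\Xi=((E_{jj})_{j\in F},Ee_i)$ and $\Omega'=\Omega\cap\{\|Pe_i\|\ge\tau\}$. Put $u=Pe_i/\|Pe_i\|$ and $P'=P-uu^\top$, so that $P'e_i=0$. For $y\in\ran P$, (V1) with $B=yu^\top+uy^\top-(u^\top y)uu^\top$ gives $\delta E\,e_i=\|Pe_i\|\,y$. So \eqref{ball} applies again. The same union bound gives $\eta=N^{-O(1)}\le\tau$ such that, except with a further probability $N^{-4}$,
\[
(\psi,Z)\in\Omega\ \text{ and }\ \|(E_{jj})_{j\in F}\|\le\eta\quad\Longrightarrow\quad\|Ee_i\|\ge\eta\ \text{ for all }i .
\]

The event $\|G\|_F>N^3$ has probability at most $N^{-4}$, so the union of the exceptional events is rare. None of $\Omega$, $\tau$, $\eta$ depends on $h_2$. By Proposition~\ref{gap}, we can now fix $h_2$ so that every settled point has $\|(E_{jj})_{j\in F}\|\le\eta$ for a set $F\subset[p]\setminus W$ of size $p-r$. All columns of $E$ then have norm at least $\eta$, as required. \qed

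\end{document}
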